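# A Short Proof of the Threshold Theorem for Single-Parameter Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A person affected by an optimization-based decision may ask how their own weight in the objective would have to change for the outcome to be different. Korikov, Shleyfman and Beck [2021] study this question for the minimization of a non-negatively weighted sum of non-negative integer variables, where the requested outcome is a feasible upper bound on one variable. Their main theorem says that the extra cost of meeting the request is non-increasing in that variable's weight and eventually reaches zero. We derive both claims from one chain of inequalities that compares two solutions and needs no lemma. The proof also gives a rate: until it vanishes, the extra cost falls at least as fast as the weight rises. Raising the weight by the initial extra cost therefore always suffices. When that cost is positive, the resulting binary search interval is never longer than the original one.

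## 1 Introduction

Optimization models decide who receives a service and when, and the General Data Protection Regulation has drawn attention to how such decisions can be explained. A *counterfactual explanation* does so by naming a change to the inputs that would have produced another outcome [Wachter *et al.*, 2017].

For example, suppose a clinic minimizes the sum of appointment times weighted by urgency, and a patient asks why they were not booked within four weeks. One answer is the lowest urgency score at which some optimal schedule meets that deadline. Korikov, Shleyfman and Beck [2021], henceforth KSB, show that if the deadline is feasible then this score exists and can be found by binary search. This follows from their main result, their Theorem 2, which we call the threshold theorem. Its proof consists of a two-part lemma on the growth of optimal values, a three-case argument for monotonicity, and a separate construction for existence.

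We replace all three with one comparison. Take the best schedule that meets the deadline under the *old* weights and the best schedule overall under the *new* weights. If the second misses the deadline, it treats the patient at least one time unit later than the first. Each unit of added urgency then closes the difference between their costs by at least one. Monotonicity and existence both follow.

Sections 2 and 3 give the background and notation, and Section 4 recalls the binary case. Section 5 contains the new proof and its consequences for binary search. We close with limitations and related work.

## 2 Background

### 2.1 Counterfactual Explanations

A counterfactual question contrasts the decision that was made with an alternative, called a *foil*. The answer is a set of input values under which a foil could have been chosen. Values close to the true ones are preferred.

### 2.2 Inverse Combinatorial Optimization

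A *forward* problem takes objective weights and returns an optimal solution. An *inverse* problem takes a solution and returns the nearest weights that make it optimal [Heuberger, 2004]. The problem posed by KSB replaces the single target solution with a set of foils, any one of which may become optimal. We use no results from this literature.

## 3 Problem Definition

We follow the notation of KSB and keep their theorem numbers. Let $X \subseteq \mathbb{N}_0^n$ be a feasible set, possibly infinite, and let the objective be $c \cdot x$ with $c \in \mathbb{N}_0^n$. A question is expressed by a constraint $\psi$. The points of $X$ that satisfy $\psi$ are the foils and form the set $X_\psi$. The points of $X_\psi^c = X \setminus X_\psi$ are the *factual* solutions. We write $e_j$ for the $j$th unit vector and $\mathbb{R}_{0+}$ for the non-negative reals.

The Nearest Counterfactual Explanation (NCE) problem asks for a vector $\bar c \in \mathbb{N}_0^n$, as close as possible to $c$ in the $L_1$ norm, under which some foil is optimal over $X$.

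### 3.1 Restrictions

KSB work under four restrictions.

1. The constraint $\psi$ is $x_j \le m_0$ or $x_j \ge m_0$ for one index $j$ and some $m_0 \in \mathbb{N}_0$, and only the weight $c_j$ may change.
2. No foil is optimal under $c$.
3. The set $X$ does not depend on the weights.
4. The set $X_\psi$ is non-empty.

We adopt these, although Theorem 2 does not need restriction 2. We call a value $\bar c_j \in \mathbb{N}_0$ *feasible* if some foil is optimal once $\bar c_j$ replaces $c_j$.

## 4 Weighted Sum of Binary Variables

We include the binary case because it suggests the form of the integer result. The argument is that of KSB in condensed form, and Section 5 does not depend on it.

**Definition 4.1** (WSBV). *A Weighted Sum of Binary Variables problem is $\max\{c \cdot x : x \in X\}$, where $X \subseteq \{0,1\}^n$ and $c \in \mathbb{N}_0^n$.*

**Theorem 1** (KSB). *Consider a WSBV problem with $\psi : x_j = 1$, under restrictions 1–4. Let $d = \max_{x \in X} c \cdot x - \max_{x \in X_\psi} c \cdot x$. Then $c_j + d$ solves the NCE problem.*

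*Proof.* By restriction 2, the best factual solution beats the best foil by $d > 0$. Adding $t$ to $c_j$ adds $t$ to the value of every foil and nothing to that of any factual solution. So a foil is optimal exactly when $t \ge d$. □

Here the gap closes at rate exactly one. For integer variables we will see that it closes at rate *at least* one.

## 5 Weighted Sum of Integer Variables

The clinic's problem belongs to the following class, with $x_i$ the appointment time of patient $i$ and $c_i$ their urgency.

**Definition 5.1** (WSIV). *A Weighted Sum of Integer Variables problem is $\min\{c \cdot x : x \in X\}$, where $X \subseteq \mathbb{N}_0^n$ and $c \in \mathbb{N}_0^n$.*

### 5.1 Theoretical Results

For $y \in \mathbb{R}_{0+}^n$, define the gap

$$\Delta(y) = \min_{x \in X_\psi} y \cdot x - \min_{x \in X} y \cdot x,$$

which KSB denote by $\Delta_\psi^X(y)$. Both minima are attained even if $X$ is infinite: a bound on $y \cdot x$ bounds every coordinate of positive weight, so only finitely many objective values lie below it. We have $\Delta(y) \ge 0$, with equality exactly when some foil is optimal under $y$.

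Claims 1 and 2 below are the threshold theorem of KSB. Inequality (1) and the explicit choice of $c^0$ strengthen it.

**Theorem 2.** *Consider a WSIV problem with $\psi : x_j \le m_0$ and $X_\psi \neq \emptyset$. For all $y \in \mathbb{R}_{0+}^n$ and all real $t \ge 0$,*

$$\Delta(y + t e_j) \le \max\{0,\ \Delta(y) - t\}. \tag{1}$$

*In particular:*

1. *$\Delta(y)$ is non-increasing in $y_j$.*
2. *$\Delta(c^0) = 0$ for some $c^0 \in \mathbb{R}_{0+}^n$ that agrees with $c$ outside coordinate $j$, namely $c^0 = c + \Delta(c)\, e_j$.*

*Proof.* Put $\bar y = y + t e_j$. Let $u$ minimize $y \cdot x$ over $X_\psi$, and let $v$ minimize $\bar y \cdot x$ over $X$. If $v$ is a foil, then $\Delta(\bar y) = 0$. Otherwise $u_j \le m_0 < v_j$, so $u_j - v_j \le -1$ and

$$\Delta(\bar y) \;\le\; \bar y \cdot (u - v) \;\le\; y \cdot (u - v) - t \;\le\; \Delta(y) - t.$$

The first step holds because $u \in X_\psi$ and $v$ is optimal under $\bar y$. The second is $t(u_j - v_j) \le -t$. The third holds because $u$ is the best foil under $y$ and $v \in X$. This proves (1).

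The right side of (1) is at most $\Delta(y)$, which gives claim 1. Taking $y = c$ and $t = \Delta(c)$ gives claim 2. □

### 5.2 Solving NCE Problems

By Theorem 2, the feasible values form a non-empty, upward closed subset of $\mathbb{N}_0$. They are therefore exactly the integers from some threshold $c_j^*$ onward. This justifies the binary search of KSB, now with a new upper end for the search interval.

**Proposition 1.** *Consider a WSIV problem with $\psi : x_j \le m_0$, under restrictions 1–4. Given any feasible value $b$, the NCE problem can be solved with at most $\lceil \log_2 (b - c_j) \rceil$ tests, each of which solves one forward problem over $X_\psi$ and one over $X_\psi^c$. In particular, once $\Delta(c)$ is known, $\lceil \log_2 \Delta(c) \rceil$ tests suffice.*

*Proof.* By restriction 2, $c_j$ is not feasible. So the nearest feasible value is $c_j^*$, and it is one of the $b - c_j$ integers $c_j + 1, \dots, b$. Comparing the two forward optima at weight $k$ decides whether $k$ is feasible, that is, whether $c_j^* \le k$. Bisection gives the stated count. By Theorem 2, we may take $b$ to be the integer $c_j + \Delta(c)$. □

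KSB start their search from $B(u) = \sum_{i \ne j} c_i u_i$, where $u$ is any foil. Our starting value is never larger. Indeed, by restriction 2 an optimal solution under $c$ has $x_j \ge m_0 + 1$ and so costs at least $c_j(m_0 + 1)$, whereas $u$ costs at most $B(u) + c_j m_0$. Subtracting gives

$$c_j + \Delta(c) \le B(u).$$

The difference can be arbitrarily large. For $M \in \mathbb{N}_0$, take $X = \{(1, M), (0, M+2)\}$, $c = (1,1)$ and $\psi : x_1 \le 0$. The only foil has $B(u) = M + 2$, while $c_1 + \Delta(c) = 2$. Here $\Delta(c + t e_1) = \max\{0, 1 - t\}$, so the example also shows that (1) is tight.

## 6 Discussion and Limitations

The simplification has two sources. First, KSB bound the growth of the best foil value and of the best factual value separately. This involves four optimal solutions, and the cases in which the gap is zero must be handled apart. Bounding the gap directly needs only $u$ and $v$. Second, we keep the term $-t$. The same term appears in case (c) of their proof but is dropped there, so existence needs an argument of its own. With the term kept, existence is a substitution.

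Theorem 2, here and in KSB, is stated for upper bound constraints. KSB remark that it also carries over to $\psi : x_j \ge m_0$, and this remark needs qualification. For such a constraint, a foil $u$ and a factual solution $v$ satisfy $u_j - v_j \ge 1$. The same proof with $\bar y = y - t e_j$ gives

$$\Delta(y - t e_j) \le \max\{0,\ \Delta(y) - t\} \qquad \text{for } 0 \le t \le y_j.$$

The gap is thus non-*decreasing* in $y_j$, and an explanation exists exactly when the value $0$ is feasible. This holds whenever $\Delta(c) \le c_j$, but it can fail. For $X = \{(0,0), (1,1)\}$, $c = (1,1)$ and $\psi : x_1 \ge 1$, the gap is $\bar c_1 + 1 > 0$ for every $\bar c_1 \ge 0$.

Our results do not cover changes to several weights or to parameters in the constraints. The rate of one in (1) also depends on $x_j$ being an integer.

## 7 Related Work

The closest work is that of KSB, to whom the NCE problem, Theorem 1, the monotonicity and existence claims of Theorem 2, and the binary search are due. Case (b) of their proof already compares a foil with a factual solution, to show that a zero gap stays zero. Our proof makes that comparison quantitative, so that it covers the whole theorem.

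Comparing optimal solutions at two parameter values is a standard device in monotone comparative statics [Topkis, 1978; Border, 2000], where it shows that optimizers move monotonically. We claim no novelty for the device. The formula in Theorem 1 parallels the classical expression for the tolerance of an element as a difference of two optimal values [Libura, 1991]. The bound $c_j + \Delta(c)$ resembles the familiar exact penalty argument, in which the penalty is set to the objective gap divided by the smallest possible violation.

Later work treats broader explanation problems through inverse constraint programming and constraint generation [Korikov and Beck, 2021; Korikov, 2022; Korikov and Beck, 2023]. We know these three works only from abstracts and later accounts, so our comparison of proofs is with KSB. Kurtz *et al.* [2026] study linear programs, while Engelhardt *et al.* [2025] and Goerigk *et al.* [2026] allow the constraints of an integer program to change. We are not aware of an earlier simplification of the threshold theorem's proof.

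## 8 Conclusion

For WSIV problems with a feasible upper bound on one variable, both parts of the threshold theorem follow from comparing the old best foil with the new optimum. The comparison also links the binary and integer cases. The initial gap is exactly the weight increase needed in the former, and an upper bound on it in the latter.

## References

[Border, 2000] K. C. Border. A simple result on comparative statics. Lecture notes, 2000, revised 2016.

[Engelhardt *et al.*, 2025] F. Engelhardt, J. Kurtz, Ş. İ. Birbil, and T. Ralphs. Counterfactual explanations for integer optimization problems. arXiv:2510.17624, 2025.

[Goerigk *et al.*, 2026] M. Goerigk, J. Kurtz, and S. Merten. Decision-tree surrogates for weak counterfactual explanations in integer optimization. arXiv:2610.05887, 2026.

[Heuberger, 2004] C. Heuberger. Inverse combinatorial optimization: A survey on problems, methods, and results. *Journal of Combinatorial Optimization*, 8(3):329–361, 2004.

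[Korikov, 2022] A. Korikov. *Counterfactual Explanations for Discrete Optimization*. MASc thesis, University of Toronto, 2022.

[Korikov and Beck, 2021] A. Korikov and J. C. Beck. Counterfactual explanations via inverse constraint programming. In *CP*, 2021.

[Korikov and Beck, 2023] A. Korikov and J. C. Beck. Objective-based counterfactual explanations for linear discrete optimization. In *CPAIOR*, 2023.

[Korikov, Shleyfman and Beck, 2021] A. Korikov, A. Shleyfman, and J. C. Beck. Counterfactual explanations for optimization-based decisions in the context of the GDPR. In *IJCAI*, 2021.

[Kurtz *et al.*, 2026] J. Kurtz, Ş. İ. Birbil, and D. den Hertog. Counterfactual explanations for linear optimization. *European Journal of Operational Research*, 329(1):24–41, 2026.

[Libura, 1991] M. Libura. Sensitivity analysis for minimum Hamiltonian path and traveling salesman problems. *Discrete Applied Mathematics*, 30:197–211, 1991.

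[Topkis, 1978] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[Wachter *et al.*, 2017] S. Wachter, B. Mittelstadt, and C. Russell. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. arXiv:1711.00399, 2017.
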